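# Energy–Delay Tradeoff of Recurrent Neural Networks Simulating Finite Automata

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent network of $O(\sqrt m)$ threshold neurons can simulate any finite automaton with $m$ states. Its energy $e$ is the largest number of neurons that fire at once, and its delay $\tau$ is the number of steps it spends per input bit. Šíma (2014) achieved $\tau=O(\sqrt m/e)$ for $e=\Omega(\log m)$ and left the optimal tradeoff open. We show that energy $4$ suffices with delay $O(\log m)$, and that energy $3$ is impossible. We also show that delay $4$ suffices with energy $m^{\epsilon}$, for any fixed $\epsilon>0$. When states are represented by words from a fixed codebook, there is nothing between these two regimes: either $\tau=\Omega(\log m)$ or $e=m^{\Omega(1)}$. With no assumption on the representation, polylogarithmic energy forces $\tau=\Omega(\log m/\log\log m)$. The converse results rest on a new counting bound for recurrent networks, in which running time and the logarithm of the energy add rather than multiply.

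## 1 Introduction

### 1.1 Sparse Activity

Spikes are metabolically expensive, and only about one percent of cortical neurons are active at a time [1]. This led Uchizawa, Douglas, and Maass [2] to define the energy of a threshold circuit as the number of gates that fire. For feedforward circuits, there are strong tradeoffs between energy, size, and depth [3].

A standard way to keep a network quiet is to organize it as a decision tree, so that only one root-to-leaf path is active. This is done for threshold circuits in [2]. Koyuncu [4] uses such a tree to memorize $n$ patterns with $O(\log n)$ active rectified linear units. These constructions spend at least one neuron per tree node, so a table with $n$ entries takes on the order of $n$ neurons.

### 1.2 Neural Simulation of Finite Automata

Recurrent threshold networks accept exactly the regular languages. An automaton with $m$ states and binary inputs can be simulated by $O(m)$ neurons [5]. Alon, Dewdney, and Ott [6] reduced the size to $O(m^{3/4})$. Horne and Hush [7], building on Lupanov [8], and Indyk [9] reached $O(\sqrt m)$. For polynomially bounded weights this order is best possible, and we follow the literature in calling it the *optimal size*.

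Šíma [10] studied the energy of these simulations. He showed that size $s=\Theta(\sqrt m)$ is compatible with energy $O(e)$ and delay $O(s/e)$, for any $e$ between $\Omega(\log s)$ and $O(s)$. He also gave the lower bound $e\ge s^{c/\tau}$ for $\tau^\tau=o(s)$ and infinitely many $s$, by applying the method of [3] to the encoded transition function. Whether these bounds can be improved was left open. At logarithmic energy, they place the delay between roughly $\log s/\log\log s$ and $s/\log s$. To our knowledge, no optimal-size simulation with constant energy was known.

### 1.3 Scope, Main Results, and Organization

Our results on the delay of networks of size $O(\sqrt m)$ are as follows.

| Energy | Achievable in [10] | Achievable here | Necessary, fixed codebook | Necessary, any network |
|---|---|---|---|---|
| at most $3$ | – | – | impossible | impossible |
| $4$ | – | $O(\log m)$ | $\Omega(\log m)$ | $\Omega(\log m/\log\log m)$ |
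| $\log m\le e\le m^{o(1)}$ | $O(\sqrt m/e)$ | $O(\log m)$ | $\Omega(\log m)$ | $\Omega(\log m/\log e)$ |
| $m^\epsilon$, $\epsilon<\frac12$ | $O(m^{1/2-\epsilon})$ | $4$ | – | – |

More generally, over a wide range of parameters, the least size with a fixed codebook is
$$\Theta\left(\sqrt{\frac{m\log m}{\tau+\log e}}\right).$$
Thus saving one step of delay costs a constant *factor* in energy.

Section 2 gives the model, and Section 3 introduces a table-lookup module. Sections 4 and 5 contain the achievability and converse results. Section 6 states what remains open. The longer proofs are in the appendices.

**Notation:** Logarithms are in base $2$, $[n]=\{0,\ldots,n-1\}$, and $\mathbf 1(\cdot)$ is the indicator function. The letter $e$ always denotes energy. A neuron and its current value share the same symbol. Asymptotic statements about automata are for $m\to\infty$.

## 2 System Model

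### 2.1 Recurrent Threshold Networks

We use the acceptor model of [10]. A network has $s$ binary neurons, including an input neuron $\mathsf{in}$ and an output neuron $\mathsf{out}$. Every neuron $j\ne\mathsf{in}$ has a fixed initial value and is updated by
$$y_j(t+1)=\mathbf 1\Big(w_{0j}+\sum_{i=1}^s w_{ij}\,y_i(t)\ge0\Big).$$
A neuron *fires* when its value is $1$. Our converse results allow arbitrary real weights, and our constructions use integers.

A word $\sigma_1\cdots\sigma_L\in\{0,1\}^L$ is presented by setting $\mathsf{in}$ to $\sigma_i$ at time $(i-1)\tau$, and to $0$ at all other times. The word is accepted if $\mathsf{out}$ fires at time $L\tau$. An *$m$-state automaton* is a deterministic finite automaton over $\{0,1\}$ with at most $m$ states. A network is an *acceptor* for it if the two accept the same words.

We often use the following fact. Let $P,Q_1,\ldots,Q_k$ be affine functions of the neuron values that equal $0$ or $1$ throughout the computation. Then
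$$P\vee(Q_1\wedge\cdots\wedge Q_k)=\mathbf 1(kP+Q_1+\cdots+Q_k\ge k),\tag{1}$$
so a single neuron computes the left side.

### 2.2 Measuring the Cost of a Simulation

The *size* of the network is $s$, and its *delay* is $\tau$. Its *energy* is the largest number of neurons firing at one time, over all words. Both $\mathsf{in}$ and $\mathsf{out}$ are counted. A *boundary configuration* is a vector of values that the non-input neurons take, on some word, at a time divisible by $\tau$.

Energy $3$ forces linear size. Consider the words whose length is not divisible by $m$. The minimal automaton has $m-1$ accepting states, and these need distinct boundary configurations. In each of them $\mathsf{out}$ fires, and $\mathsf{in}$ fires at the same time if the next symbol is $1$. At most one other neuron can then fire. This leaves $s-1$ possible configurations, so $s\ge m$.

### 2.3 Codebooks

Fix a constant $\kappa\ge8$. Acceptors for the $m$-state automata *share a codebook* if all of their boundary configurations lie in one set of at most $\kappa m$ vectors. The set itself is arbitrary. The assignment of codewords to states may depend on the automaton, and a state may have several codewords.

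For example, the state can be written in binary on $\lceil\log m\rceil$ neurons, with the other hidden neurons reset between symbols. The lower bounds of [7] make an assumption of this kind. All of our constructions share a codebook. We prove converse results both with and without this assumption.

## 3 Reading a Table with Three Firing Neurons

We store each entry of a table in a weight and recover it by binary search. As in [2, 4], only the current path of the search tree fires. Here, however, the tree ranges over the possible *values* of an entry, so one small tree serves the entire table. Extracting many bits from one weight is a familiar idea from VC dimension lower bounds [11].

**Lemma 1.** *Let $g:\mathcal A\times\mathcal B\to[2^h]$ with $h\ge1$. There is a module of fewer than $2|\mathcal A|+3|\mathcal B|+3\cdot2^h$ neurons, with integer weights of magnitude $O(2^h)$, that has the following properties. It contains neurons $\alpha_a$ for $a\in\mathcal A$, $\beta_b$ for $b\in\mathcal B$, and $\nu_v$ for binary strings $v$ of length at most $h$. Suppose that exactly $\alpha_a$, $\beta_b$, and the root $\nu_\emptyset$ fire at time $0$. Then exactly three neurons fire at each of the times $0,\ldots,2h$, and none fires afterwards. At time $2h$, the three are $\alpha_a$, $\beta_b$, and the leaf $\nu_{g(a,b)}$. No leaf fires earlier.*

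Here the leaves are the $\nu_v$ with $|v|=h$, and we identify such strings with integers.

*Proof.* Add neurons $\alpha'_a$, $\beta^0_b$, $\beta^1_b$, and $\nu'_v$ for $|v|<h$. Let $\theta_v$ be the integer with $h$-digit expansion $v10\cdots0$. Define the linear functions
$$I=\sum_{|v|<h}\nu_v,\qquad \Delta_b=\sum_a g(a,b)\,\alpha_a-\sum_{|v|<h}\theta_v\nu_v .$$
The update rules are
$$\alpha'_a\leftarrow\alpha_a\wedge I,\qquad \nu'_v\leftarrow\nu_v,$$
$$\beta_b^1\leftarrow\mathbf 1\big(2^h(\beta_b+I-2)+\Delta_b\ge0\big),\qquad \beta_b^0\leftarrow\mathbf 1\big(2^h(\beta_b+I-2)-\Delta_b-1\ge0\big),$$
$$\alpha_a\leftarrow\alpha'_a,\qquad\beta_b\leftarrow\beta^0_b+\beta^1_b,\qquad\nu_{vj}\leftarrow\nu'_v\wedge\sum_b\beta_b^j,\qquad\nu_\emptyset\leftarrow0 .$$
When at most one $\alpha$ and at most one $\nu$ fire, we have $|\Delta_b|<2^h$. Hence $\beta_b^0$ and $\beta_b^1$ stay silent unless $\beta_b=I=1$.

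Suppose that the firing set is $\{\alpha_a,\beta_b,\nu_v\}$, where $v$ is a proper prefix of $g(a,b)$. The next digit of $g(a,b)$ is $j=\mathbf 1(g(a,b)\ge\theta_v)$. The next two firing sets are therefore $\{\alpha'_a,\beta_b^j,\nu'_v\}$ and $\{\alpha_a,\beta_b,\nu_{vj}\}$. After $h$ repetitions, the leaf $\nu_{g(a,b)}$ fires. Then $I=0$, and every rule returns $0$ from that point on. ∎

A table with $n^2$ entries, each in $[n]$, thus costs only $O(n)$ neurons.

## 4 Simulation with Low Energy

**Theorem 1.** *For $m\ge2$, every $m$-state automaton has an acceptor with energy at most $4$, size at most $160\sqrt m$, and delay at most $4\log m+19$. The weights are integers of magnitude $O(\sqrt m)$, and the acceptors share a codebook.*

*Proof.* (Sketch) A state is a pair of indices, each held by one firing neuron. Lemma 1 can look up one index of the next state, but there is no spare neuron to hold it during a second lookup. We therefore factor the transition function into four maps of the form $(a,b)\mapsto(b,g(a,b))$, over alphabets of size $O(\sqrt m)$. Each map uses one module, and a fifth module decides acceptance. Appendix A gives the complete proof. ∎

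The next theorem stores $p$ bits per weight. The bits are read either in $O(p)$ steps, or in a constant number of steps with energy exponential in $p$.

**Theorem 2.** *Let $m$ be sufficiently large, let $\ell=\lceil\log m\rceil+1$, and let $p$ be an integer with $1\le p\le\frac14\log m$. For each of the following choices, the $m$-state automata have acceptors of size $O(\sqrt{(m\log m)/p})$ that share a codebook:*

*[i] delay $2p+2$ and energy at most $3\ell$;*

*[ii] delay $4$ and energy at most $3\ell\,2^p$.*

*Proof.* (Sketch) Split the next state into digits of $p$ bits. For [i], read all digits in parallel with Lemma 1. For [ii], cut each row of the transition table into blocks of $2^p$ entries. On a block, each digit is a map from $[2^p]$ to itself, which factors into a permutation followed by a nondecreasing map. Each factor takes one layer of $O(2^p)$ comparisons, and only the neurons of the current block fire. Appendix B gives the complete proof. ∎

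## 5 Limits on Energy and Delay

By Theorem 2, a weight can usefully hold on the order of $\tau$ bits, or on the order of $\log e$ bits. One might hope to repeat the second construction at every step and read $\tau\log e$ bits per weight. That would match the bound $e\ge s^{c/\tau}$ of [10]. We show that it is impossible with a fixed codebook.

An *experiment* of length $T$ specifies the non-input neurons at time $0$ and the input neuron at times $0,\ldots,T-1$. Given $N$ experiments, the *transcript* of a network lists the values of its non-input neurons at times $1,\ldots,T$ in each experiment. The transcript has energy at most $e$ if no more than $e$ neurons fire at any of the times $0,\ldots,T$.

**Theorem 3.** *Let $s,e\ge2$, and fix $N$ experiments of length $T$. Let $M$ be the number of transcripts of energy at most $e$ that networks of size $s$ can produce. Then, for an absolute constant $C_0$,*
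$$\log M\le C_0\,s^2\Big(T+\log(e\log s)+\log\big(2+N/s^2\big)\Big).$$

*Proof.* (Sketch) We encode a transcript in rounds, advancing each running experiment by one step per round. Each experiment receives a random, geometrically distributed head start. The steps seen so far confine the weights of each neuron to a polyhedron, which the new steps cut into cells. We assign each cell a probability proportional to its number of faces. Because of the head starts, a new step had a comparable chance of being an old one. This bounds the expected growth of the total face count by $2^{O(s)}$. The code lengths then telescope, to $O(s)$ bits per neuron and round. Appendix C gives the complete proof. ∎

**Theorem 4.** *Suppose that every $m$-state automaton has an acceptor of size at most $s$, delay at most $\tau$, and energy at most $e$, where $s\le m$ and $e\ge2$. Let $\Lambda=\log(e\log m)$.*

*[i] With no further assumption, $s^2\tau\Lambda=\Omega(m\log m)$.*

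*[ii] If the acceptors share a codebook, then $s^2(\tau+\Lambda)=\Omega(m\log m)$.*

*[iii] Suppose that $s=O(\sqrt m)$ and $e=O(1)$, and that words leading to the same state always lead to the same boundary configuration. Then $\tau=\Omega(\log m)$, however these configurations depend on the automaton.*

*Proof.* Let $h=\lfloor\log m\rfloor-1$, and let $g$ be the largest integer with $2^g\le h/2$. Put $D=h+g$ and $n=2^D=\Theta(m\log m)$.

Every one of the $2^n$ subsets of $\{0,1\}^D$ is accepted by an $m$-state automaton. Its states are the prefixes of length less than $h$, the Boolean functions of the remaining $j$ symbols for $0\le j\le g$, and a sink. There are at most $2^h+2\cdot2^{h/2}\le m$ of them.

We add silent neurons so that all acceptors have exactly $s$ neurons, with $\mathsf{in}$ and $\mathsf{out}$ in fixed positions. We may assume $e\le s$. We may also assume $\tau\le m\log m$, since the claims are otherwise trivial. For large $m$, at least $2^{0.9n}$ of the languages then have acceptors with a common delay $\tau'\le\tau$, and we consider only these. A boundary configuration takes one of at most $s^e\le m^e$ values.

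[i] Let $j=\lceil\log(2e\log m)\rceil=O(\Lambda)$. If $j>D$, then $s\ge e=\Omega(m)$ and the claim is immediate. Otherwise, list the configurations reached after all words of length $D-j$. This takes at most $2^{D-j}e\log m\le n/2$ bits.

Continue each listed configuration with each word of length $j$. This gives $n$ experiments of length $j\tau'$, whose transcript determines the language. By Theorem 3,
$$0.4\,n\le C_0s^2\big(j\tau+\Lambda+\log(2+n/s^2)\big).$$
Thus $x=n/s^2$ satisfies $x=O(\tau\Lambda+\log(2+x))$, and so $x=O(\tau\Lambda)$.

[ii] Specify which codewords occur and which one is initial. This takes $O(m)$ bits. Starting from each codeword that occurs, with each input symbol, gives $N\le2\kappa m$ experiments of length $\tau'$. Their transcript has energy at most $e$ and determines the language. Since $s^2\log(2+N/s^2)\le s^2+N$, Theorem 3 gives
$$0.9\,n\le O(m)+O\big(s^2(\tau+\Lambda)\big).$$
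The claim follows because $m=o(n)$.

[iii] Choose a constant $j$ with $2^{h-j}e\log m\le n/2$, and list the configurations reached after all words of length $h-j$. Also, for each of the at most $2^{h/2}$ Boolean functions of $g$ symbols, list the configuration of that state or mark the state as unreachable. The second list takes $o(n)$ bits. Its configurations are distinct, because the states accept different continuations.

Continue each configuration in the first list with each word of length $j$. This gives $2^h\le m$ experiments of length $j\tau'$. Their transcript, together with the second list, identifies the state reached by every word of length $h$, and hence the language. Theorem 3 gives $(0.4-o(1))\,n=O(m(\tau+\log\log m))$. ∎

Let $s^\star(m,\tau,e)$ be the least size at which the $m$-state automata have acceptors that share a codebook and have delay at most $\tau$ and energy at most $e$.

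**Corollary 1.** *Uniformly over $4\le\tau\le\log m$ and $\log^2m\le e\le m$,*
$$s^\star(m,\tau,e)=\Theta\left(\sqrt{\frac{m\log m}{\tau+\log e}}\right).$$

*Proof.* In this range $\Lambda=O(\log e)$, so Theorem 4[ii] gives the lower bound. If $\tau\ge\log e$, apply Theorem 2[i] with $p=\lfloor\tau/4\rfloor$. Otherwise, apply Theorem 2[ii] with $p=\lfloor\frac14\log e\rfloor$. In both cases the delay is at most $\tau$, and the energy is at most $3\ell e^{1/4}\le e$ for large $m$. ∎

**Corollary 2.** *For every $C$ there is $c>0$ such that, for large $m$, $s^\star(m,\tau,e)\le C\sqrt m$ implies*
$$\tau\ge c\log m\qquad\text{or}\qquad e\ge m^c.$$
*Conversely, size $O(\sqrt m)$ is achievable with $e=4$ and $\tau=O(\log m)$. For each fixed $\epsilon\in(0,1]$, it is also achievable with $\tau=4$ and $e\le m^\epsilon$.*

*Proof.* Theorem 4[ii] gives $\tau+\log e+\log\log m=\Omega(C^{-2}\log m)$. The achievability claims follow from Theorem 1 and Corollary 1. ∎

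At optimal size and with a fixed codebook, raising the energy from $4$ to any $m^{o(1)}$ therefore leaves the order of the delay unchanged.

The counting argument also applies without an energy constraint. For recurrent threshold networks with $W$ parameters and inputs of length $T$, Koiran and Sontag [12] bound the VC dimension by $O(\min\{WT\log WT,\ W^2+W\log WT\})$. In our synchronous setting, the logarithm in the first term becomes additive. The proof is at the end of Appendix C.

**Corollary 3.** *Consider a synchronous recurrent threshold architecture with a fixed initial state, any number of real-valued inputs, and $W$ parameters, including one bias per neuron. If the output is read after $T$ steps, the VC dimension is $O(W(T+\log W))$.*

## 6 Conclusions and Discussions

Four simultaneously firing neurons are necessary and sufficient to simulate finite automata at optimal size, and logarithmic delay is enough. With a fixed codebook, a smaller order of delay requires polynomial energy, and any polynomial amount already allows constant delay.

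For completely unrestricted acceptors, our bounds do not match. The delay in Theorem 1 is optimal only up to a factor of $O(\log(e\log m))$, which is $O(\log\log m)$ at polylogarithmic energy. The factor arises because such a network may begin lookups for many continuations of the input in advance, or postpone a lookup until its result affects the output. We do not know whether this helps for every automaton. The exact order of $s^\star$ for $e<\log^2m$ and $\tau=o(\log m)$ also remains open in general.

## References

[1] P. Lennie, "The cost of cortical computation," *Current Biology*, 2003.

[2] K. Uchizawa, R. Douglas, and W. Maass, "On the computational power of threshold circuits with sparse activity," *Neural Computation*, 2006.

[3] K. Uchizawa and E. Takimoto, "Exponential lower bounds on the size of constant-depth threshold circuits with small energy complexity," *Theoretical Computer Science*, 2008.

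[4] E. Koyuncu, "Memorization capacity of neural networks with conditional computation," *ICLR*, 2023.

[5] M. Minsky, *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[6] N. Alon, A. K. Dewdney, and T. J. Ott, "Efficient simulation of finite automata by neural nets," *Journal of the ACM*, 1991.

[7] B. G. Horne and D. R. Hush, "Bounds on the complexity of recurrent neural network implementations of finite state machines," *Neural Networks*, 1996.

[8] O. B. Lupanov, "On the synthesis of threshold circuits," *Problemy Kibernetiki*, 1973.

[9] P. Indyk, "Optimal simulation of automata by neural nets," *STACS*, 1995.

[10] J. Šíma, "Energy complexity of recurrent neural networks," *Neural Computation*, 2014.

[11] P. L. Bartlett, V. Maiorov, and R. Meir, "Almost linear VC-dimension bounds for piecewise polynomial networks," *Neural Computation*, 1998.

[12] P. Koiran and E. D. Sontag, "Vapnik–Chervonenkis dimension of recurrent neural networks," *Discrete Applied Mathematics*, 1998.

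[13] C. Clos, "A study of non-blocking switching networks," *Bell System Technical Journal*, 1953.

[14] S. Burckel, E. Gioan, and E. Thomé, "Computation with no memory, and rearrangeable multicast networks," *Discrete Mathematics and Theoretical Computer Science*, 2014.

[15] C. K. Chow, "On the characterization of threshold functions," *Symposium on Switching Circuit Theory and Logical Design*, 1961.

[16] T. Zaslavsky, "Facing up to arrangements: Face-count formulas for partitions of space by hyperplanes," *Memoirs of the AMS*, 1975.

[17] K. L. Clarkson and P. W. Shor, "Applications of random sampling in computational geometry, II," *Discrete & Computational Geometry*, 1989.

## Appendix A: Proof of Theorem 1

Let $h=\lceil\frac12\log m\rceil$ and $n=2^h<2\sqrt m$. After adding unreachable states, we may take the state set to be $[n]^2$.

**Step-1:** We factor the transition function. The argument adapts the edge-coloring method for routing in Clos networks [13]. Related factorizations appear in [14].

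There are $2n^2$ transitions $(c,r)\xrightarrow{\sigma}(c',r')$. For each $r'$, split the transitions with that value of $r'$ into as few groups of size at most $2n$ as possible. The total number of groups is at most $n+2n^2/(2n)=2n$.

Form a bipartite multigraph with one edge per transition, joining its index $r$ to its group. All degrees are at most $2n$. By König's edge-coloring theorem, the edges can be colored with $2n$ colors so that edges sharing an endpoint have different colors. To each transition, associate
$$x_0=(c,\sigma),\quad x_1=r,\quad x_2=\text{its color},\quad x_3=\text{its group},\quad x_4=c',\quad x_5=r',$$
and let $x_6$ indicate whether $(c',r')$ is accepting.

Each of the pairs $(x_0,x_1)$, $(x_1,x_2)$, and $(x_2,x_3)$ determines the transition. The group $x_3$ determines $x_5$, and the pair $(x_4,x_5)$ determines $x_6$. Hence there are tables $g_1,\ldots,g_5$ with
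$$x_{i+1}=g_i(x_{i-1},x_i)$$
for every transition. Unused entries are set to $0$. The values of these tables have $h_1=h_2=h+1$, $h_3=h_4=h$, and $h_5=1$ bits.

**Step-2:** Take the module of Lemma 1 for each $g_i$, and mark its neurons with the superscript $(i)$. Let $L_i$ be the sum of its leaves. The output neuron is the leaf $\nu_1^{(5)}$. Initially, the neurons $\alpha_c^{(5)}$, $\beta_r^{(5)}$, and $\nu^{(5)}_{g_5(c,r)}$ fire, where $(c,r)$ is the initial state.

We connect the modules by giving some neurons a second reason to fire. For $i=1,\ldots,4$, and with $\nu^{(i)}_z$ ranging over the leaves, the additional conditions are
$$\alpha^{(i+1)}_b:\ \beta_b^{(i)}\wedge L_i,\qquad\beta^{(i+1)}_z:\ \nu_z^{(i)},\qquad\nu^{(i+1)}_\emptyset:\ L_i.$$
For the first module, they are
$$\alpha^{(1)}_{(c,\sigma)}:\ \alpha_c^{(5)}\wedge L_5\wedge\mathbf 1(\mathsf{in}=\sigma),\qquad\beta^{(1)}_r:\ \beta_r^{(5)}\wedge L_5,\qquad\nu^{(1)}_\emptyset:\ L_5.$$
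Each combined rule has the form (1).

Every additional condition requires a leaf of the preceding module to fire. By Lemma 1, this happens only in the last step of that module's run. So the next module starts, with the correct arguments, exactly when the preceding one falls silent. By induction, exactly three non-input neurons fire at all times, and one cycle through the modules performs one transition. At the end of the cycle, $\mathsf{out}$ fires if and only if the new state is accepting.

**Step-3:** Counting the input neuron, the energy is at most $4$. The delay is
$$\sum_{i=1}^5(2h_i+1)=8h+11\le4\log m+19.$$
Each module has fewer than $16n$ neurons, so the size is at most $80n\le160\sqrt m$. The weights have magnitude $O(n)$. Every boundary configuration is one of the $2n^2<8m$ triples $\{\alpha^{(5)}_c,\beta^{(5)}_r,\nu^{(5)}_z\}$ with $z\in\{0,1\}$. These triples form a common codebook. ∎

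## Appendix B: Proof of Theorem 2

**Step-1:** We begin with the parts common to both constructions. A *register* consists of $\mathsf{out}$ and $\ell-1$ neurons that hold the state in binary. A *clock* is a directed cycle of $\tau$ neurons that passes a single spike around. At times divisible by $\tau$, the only non-input neurons that fire will be register neurons and the first clock neuron. This gives a common codebook of size $2^\ell<4m$.

The state bits and the input bit form an $\ell$-bit address. The next register content is a function of this address, and we split it into $k=\lceil\ell/p\rceil$ digits of $p$ bits.

Let $n_c$ be the largest power of two not exceeding $\sqrt{2^\ell/k}$, and let $n_r=2^\ell/n_c$. Then
$$n_r+kn_c=O\big(\sqrt{2^\ell k}\big)=O\big(\sqrt{(m\log m)/p}\big),$$
and $2^p\le m^{1/4}\le n_c$ for large $m$. Split the address bits into a row $r\in[n_r]$ and a column $c\in[n_c]$, and let $g_j(r,c)\in[2^p]$ be the $j$th digit.

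For any given row or column, a single neuron can fire at time $1$ of a cycle exactly when that row or column is addressed. It computes the conjunction of the first clock neuron and the relevant address literals.

**Step-2:** For [i], use one module of Lemma 1 for each $g_j$, with rows as $\mathcal A$ and columns as $\mathcal B$. All modules start at time $1$. Their $\alpha$ and $\beta$ neurons are triggered by the conjunctions of Step 1, using (1), and their roots are triggered by the clock. The $\alpha$ and $\alpha'$ neurons behave identically in all modules, so we keep a single copy of them.

The leaves fire at time $2p+1$. Each register neuron computes the disjunction of those leaves of its digit in which its bit is $1$. At time $2p+2$, the register holds its new content and the modules are silent.

The size is $O(n_r+kn_c+k2^p+\ell)$, which is of the required order. The energy is at most $\max\{\ell+2,\,2k+2\}\le3\ell$.

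**Step-3:** For [ii], we compare addresses with stored numbers in parallel, in the spirit of [8, 9], but only within a short block. Let $B=2^p$ and write $c=aB+i$, where $a$ is the block and $i\in[B]$ is the offset. Sorting the values in each block gives
$$g_j(r,aB+i)=\mu_{raj}\big(\pi_{raj}(i)\big),$$
where $\pi_{raj}$ is a permutation of $[B]$ and $\mu_{raj}:[B]\to[B]$ is nondecreasing.

*Time 1.* One row neuron and one column neuron fire. Any function of the row is now linear in the row neurons, and likewise for the column. In particular, the indicator $\chi_a$ of block $a$ is linear. We can restrict a neuron to block $a$ by adding a large multiple of $\chi_a-1$ to its weighted sum.

*Time 2.* Copies of the row and column neurons fire. For each $a$, $j$, and $u\in[B]$, there are two neurons restricted to block $a$:
$$U_{aju}=\mathbf 1\big(\pi_{raj}^{-1}(u)-i\ge0\big),\qquad U'_{aju}=\mathbf 1\big(\pi_{raj}^{-1}(u)-i\ge1\big).$$
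In the addressed block, $U_{aju}-U'_{aju}=\mathbf 1(\pi_{raj}(i)=u)$. Therefore $\pi_{raj}(i)=\sum_uu\,(U_{aju}-U'_{aju})$ is linear in these neurons.

*Time 3.* For each $a$, $j$, and $z\in[B]$, there is a neuron
$$V_{ajz}=\mathbf 1\big(\pi_{raj}(i)-|\{u:\mu_{raj}(u)<z\}|\ge0\big),$$
restricted to block $a$ through the column copies. The subtracted term is linear in the row copies. Since $\mu_{raj}$ is nondecreasing, $V_{ajz}=\mathbf 1(g_j(r,c)\ge z)$ in the addressed block.

*Time 4.* With the convention $V_{ajB}=0$, the linear function $\sum_a(V_{ajz}-V_{aj,z+1})$ indicates that $g_j(r,c)=z$. Each register neuron adds these indicators over the values $z$ in which its bit is $1$, and fires if the sum is at least $1$.

Each of these groups of neurons is silent at all other times of the cycle. There are $3kn_c$ neurons of types $U$, $U'$, and $V$, so the size is $O(n_r+kn_c+\ell)$. The energy is at most $\max\{\ell+2,\,2kB+3\}\le3\ell\,2^p$. ∎

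## Appendix C: Proofs of Theorem 3 and Corollary 3

**Step-1:** We associate a polyhedron with each neuron. Let $d=s+1$. A *step* is a pair $i=(q,t)$, where $q$ is an experiment and $1\le t\le T$. Fix offsets $\varepsilon_i\in(0,1)$, one per step, that are linearly independent over $\mathbb Q$.

Fix a realizable transcript of energy at most $e$, and a non-input neuron. For $i=(q,t)$, let $x_i\in\{0,1\}^d$ consist of a constant $1$ followed by all neuron values at time $t-1$ of experiment $q$. It has at most $e+1$ ones. Let $\lambda_i=1$ if the neuron fires at time $t$, and let $\lambda_i=-1$ otherwise.

For a set $S$ of steps, call $A\subseteq S$ a *face* of $S$ if some $w\in\mathbb R^d$ satisfies
$$x_i^Tw=\varepsilon_i\quad(i\in A),\qquad\lambda_i(x_i^Tw-\varepsilon_i)>0\quad(i\in S\setminus A).\tag{2}$$
Let $F(S)$ be the number of faces.

The empty set is a face, so $F(S)\ge1$. Indeed, take the true weights of the neuron, raise its bias slightly, and rescale so that $\lambda_ix_i^Tw\ge1$ for all $i$.

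Every face has at most $d$ elements. Otherwise, its integer vectors $x_i$ would satisfy a nontrivial rational relation, and (2) would transfer that relation to the offsets.

For a set $X$ of steps disjoint from $S$, let $G(S,X)$ be the sum of $F(S\cup X)$ over all $2^{|X|}$ choices of the signs on $X$, with the vectors $x_i$ held fixed. Thus $G(S,X)$ does not depend on the true signs on $X$.

**Lemma 2.** *For disjoint sets $S$ and $X$ of steps, the following hold.*

*[i] $F(S)\le(6(e+2))^d$.*

*[ii] $F(S\cup X)\le2^{|X|}F(S)$.*

*[iii] $G(S,X)\le\sum_{J\subseteq X}3^{|J|}f(S,J)$, where $f(S,J)$ is the number of faces of $S\cup J$ that contain $J$.*

*Proof.* Part [i] is a variant of Chow's argument [15]. Put $\psi(A)=\sum_{i\in A}\lambda_ix_i$. Let $A\ne A'$ be faces, with solutions $w$ and $w'$ of (2). The number $\lambda_ix_i^T(w'-w)$ is positive for $i\in A\setminus A'$ and negative for $i\in A'\setminus A$. Hence $(\psi(A)-\psi(A'))^T(w'-w)>0$, and $\psi$ is injective on faces. Its values are integer vectors of $\ell_1$-norm at most $d(e+1)$. There are at most $2^d\binom{d(e+2)}{d}\le(6(e+2))^d$ such vectors.

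Part [ii] holds because $A\cap S$ is a face of $S$ whenever $A$ is a face of $S\cup X$.

For [iii], we use a standard fact about arrangements (cf. [16]). The number of strict sign vectors that a family of hyperplanes induces on a convex set $K$ is at most the number of subfamilies whose intersection meets $K$. To prove it, remove one hyperplane $H$. By convexity, a sign vector of the others extends in two ways only if it occurs on $K\cap H$. Induction, applied to $K$ and to $K\cap H$, gives the bound.

Now $G(S,X)$ counts pairs consisting of signs on $X$ and a face $A$. Fix $A$, and let $K$ be the convex set defined by the equalities in (2) on $A$ and the inequalities on $S\setminus A$. The signs on $A\cap X$ are arbitrary. The signs on $X\setminus A$ must occur on $K$, so their number is at most the number of sets $J'\subseteq X\setminus A$ whose hyperplanes have a common point in $K$.

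For such a $J'$, put $J=(A\cap X)\cup J'$. Then $(A\cap S)\cup J$ is a face of $S\cup J$ containing $J$. Each such face is counted with total weight at most $\sum_{Y\subseteq J}2^{|Y|}=3^{|J|}$, where $Y$ stands for $A\cap X$. ∎

**Step-2:** We stagger the experiments. Give experiment $q$ an independent head start $k_q$, with $\Pr(k_q=j)=2^{-j-1}$ for $j\ge0$. Write $P(k)$ for the probability of the vector $k=(k_q)$. For an integer $R$, define the sets of steps
$$S_R(k)=\{(q,t):t\le R+k_q\},\qquad X_R(k)=S_{R+1}(k)\setminus S_R(k).$$
Each experiment has at most one step in $X_R$, and $S_T$ contains all steps. The next lemma is a random sampling argument in the style of Clarkson and Shor [17]. The transcript and the neuron remain fixed, and only $k$ is random.

**Lemma 3.** *For every $R$, we have $\mathbb E\big[G(S_R,X_R)/F(S_R)\big]\le13^d$.*

*Proof.* For $J\subseteq X_R(k)$, obtain $k'$ from $k$ by adding $1$ to the head start of each experiment that has a step in $J$. Then
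$$S_R(k')=S_R(k)\cup J,\qquad P(k)=2^{|J|}P(k'),\qquad\frac1{F(S_R(k))}\le\frac{2^{|J|}}{F(S_R(k'))},$$
where the inequality is Lemma 2[ii]. The pair $(k',J)$ determines $k$. Lemma 2[iii] therefore gives
$$\mathbb E\,\frac{G(S_R,X_R)}{F(S_R)}\le\sum_k\sum_{J\subseteq X_R(k)}\frac{3^{|J|}P(k)f(S_R(k),J)}{F(S_R(k))}\le\sum_{k'}\frac{P(k')}{F(S_R(k'))}\sum_{A}\sum_{J\subseteq A}12^{|J|},$$
where $A$ ranges over the faces of $S_R(k')$. The innermost sum equals $13^{|A|}\le13^d$, and there are $F(S_R(k'))$ faces. ∎

**Step-3:** We construct the code. From now on, the subscript $u$ indicates the neuron. Let $\rho\ge0$ be an integer. For fixed $k$, generate a random array in the format of a transcript as follows.

First, for every step in $S_{-\rho}$, draw the values of the non-input neurons uniformly from the vectors with at most $e$ ones. There are at most $s^e$ such vectors.

Then run the rounds $R=-\rho,\ldots,T-1$. At the start of round $R$, the outcomes of all steps in $S_R$ have been drawn. They determine $x_i$ for every $i=(q,t)\in S_{R+1}$, because either $t=1$ or $(q,t-1)\in S_R$. For each neuron $u$, draw its signs on $X_R$ with probability proportional to the resulting value of $F_u(S_{R+1})$. The normalizing constant is $G_u(S_R,X_R)$. Abort if it is zero.

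This procedure outputs a given realizable transcript $z$ of energy at most $e$ with probability at least
$$Q_k(z)=s^{-e|S_{-\rho}|}\prod_u\prod_{R=-\rho}^{T-1}\frac{F_u(S_{R+1})}{G_u(S_R,X_R)},$$
where the face counts are those of $z$. Hence $\sum_zQ_k(z)\le1$. By the inequality of arithmetic and geometric means,
$$\log M\le\frac1M\sum_z\log\frac1{Q_k(z)}\qquad\text{for every }k.\tag{3}$$

**Step-4:** We bound the expected code length. For fixed $z$, telescoping gives
$$\log\frac1{Q_k(z)}=|S_{-\rho}|\,e\log s+\sum_u\left(\log\frac{F_u(S_{-\rho})}{F_u(S_T)}+\sum_{R=-\rho}^{T-1}\log\frac{G_u(S_R,X_R)}{F_u(S_R)}\right).$$
Now take the expectation over $k$. We have $\mathbb E|S_{-\rho}|\le N\sum_{t\ge1}2^{-t-\rho}=N2^{-\rho}$. The first logarithm in the parentheses is at most $d\log(6(e+2))$, by Lemma 2[i] and $F_u(S_T)\ge1$. Each remaining logarithm has expectation at most $d\log13$, by Lemma 3 and Jensen's inequality. Averaging (3) over $k$ thus yields
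$$\log M\le N2^{-\rho}e\log s+sd\,\big(\log(6(e+2))+(T+\rho)\log13\big).$$
Choose $\rho=\lceil\log((2+N/s^2)\,e\log s)\rceil$. The first term is then at most $s^2$, and Theorem 3 follows. ∎

**Proof of Corollary 3.** Fix $N$ input sequences, and let $s\le W$ be the number of threshold neurons. For neuron $u$, take $x_i\in\mathbb R^{d_u}$ to consist of the constant $1$ and the values that feed $u$, so that $\sum_ud_u=W$. Only finitely many such vectors can occur. We can therefore choose the offsets outside a finite union of hyperplanes, so that every face has at most $d_u$ elements. Lemma 2[ii], Lemma 2[iii], and Lemma 3 then hold with $d_u$ in place of $d$.

Repeat Steps 3 and 4 with $\rho=\lceil\log N\rceil$, so that $\mathbb E|S_{-\rho}|\le1$. Allow all $2^s$ outcomes for each initial step, and replace Lemma 2[i] by the trivial bound $F_u(S)\le2^{|S|}$. The number $M$ of transcripts then satisfies
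$$\log M\le2s+W(T+\lceil\log N\rceil)\log13.$$
If the sequences are shattered, then $N\le\log M$, which forces $N=O(W(T+\log W))$. ∎
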